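\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\bm}[1]{{\boldsymbol{#1}}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\veps}{\bm{\varepsilon}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{{\overline{m}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ev}{E}
\DeclareMathOperator{\Prob}{P}

\begin{document}
\title{Boundedness of Approximated Gaussian Process Dynamical Models: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
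\maketitle

\begin{abstract}
A Gaussian process dynamical model is simulated by conditioning each transition on a memory of earlier ones. The main theorem of Beckers and Hirche asserts that a bounded mean and a bounded kernel give an explicit, time-uniform bound on every moment of the state, for any memory length. We show that this theorem is false, so it cannot be proved at full strength. Its constant fails at the first step for a squared exponential kernel, and for every nonzero memory length there is a smooth bounded kernel for which no constant works. We then give an elementary proof of a corrected theorem: with Gaussian process noise of any positive variance, all moments are bounded for every bounded kernel, memory length and feedback law. The proof writes the simulation as a sequence of orthogonal projections. Without noise, the $p$-th moment is $O(t^{p/2})$, an order that cannot be improved in general, and the full-memory model is bounded under regularity conditions.
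\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{imulation} of a learned model is a common way to assess a controller before it acts on a plant. It is therefore important to know whether the simulated state stays bounded. In a Gaussian process dynamical model (GPDM), the transition map is a Gaussian process (GP), and each of its values determines where it is evaluated next. Integrating out the map makes every transition depend on the whole past~\cite{frigola}. Ignoring this dependence can change the predicted distribution considerably~\cite{hewing,ridderbusch}.

For the memoryless model with squared exponential kernel, mean square boundedness is proved in~\cite{bh16}. In~\cite{bh}, Beckers and Hirche introduce models that remember the last $\mm$ transitions. Their main result, \cite[Theorem~1]{bh}, extends the moment bound to every memory length, including $\mm=\infty$, to all bounded means and kernels, and to arbitrary inputs. We know of no other proof and no published correction. However, a model with memory can use earlier samples to select points where the GP is large. A bound on the variance at each fixed point does not control this selection.

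\textbf{Contributions:} We do not prove \cite[Theorem~1]{bh} as stated, because it is false. Example~\ref{ex:const} refutes its inequality, and Theorems~\ref{thm:finite} and~\ref{thm:full} refute the boundedness itself. Corollary~\ref{cor:growth} gives what the original hypotheses do imply. Theorem~\ref{thm:noise} recovers boundedness, with different constants, under the single additional hypothesis of process noise. Theorem~\ref{thm:reg} treats regular noise-free models with full memory. No result of~\cite{bh} is used in the proofs.

Several ingredients are known. Sampling through Gaussian innovations is described in~\cite{hewing}, and the identification of the GP mean with a minimum norm interpolant is reviewed in~\cite{kanagawa}. Our estimate for a product of projections uses the classical telescoping argument from the method of alternating projections~\cite{netyanun,badea}. Two ideas come from adaptive data analysis: noise limits selection bias~\cite{russo}, and one adaptive query that combines many earlier answers can have a large bias~\cite{wang}.

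\textbf{Notation:} We write $\N=\{0,1,\ldots\}$, and $G^+$ for the pseudoinverse of $G$. Euclidean and Hilbert norms are both written $\|\cdot\|$, and $|V|_p=(\ev\|V\|^p)^{1/p}$. Further, $Z\sim\mathcal N(0,1)$, $\veps\sim\mathcal N(\bm0,I_n)$ and $\gamma_p=|\veps|_p$. Upper bounds are stated for $p\ge2$; lower moments follow from Jensen's inequality. Statements of~\cite{bh} are numbered as in its arXiv version.

Section~\ref{sec:prelim} defines the models, and Section~\ref{sec:approx} rewrites them by means of projections. Section~\ref{sec:bound} proves the bounds. Section~\ref{sec:case} constructs the unbounded models and closes with a discussion.

\section{Preliminaries and Definitions}\label{sec:prelim}
\subsection{Gaussian Process Models}
Let $n$ be the state dimension, $n_u$ the input dimension, and $d=n+n_u$. Throughout, the mean $m$ and the positive semidefinite kernel $k$ on $\R^d$ are measurable, with $|m|\le m_{\max}$ and $k\le k_{\max}$. The training set $\{X,Y\}$ has $n_{\mathcal D}$ points, Gram matrix $K$ and noise variance $\sigma_n^2>0$. With $A=K+\sigma_n^2I$, the posterior mean of component $i$ and the posterior kernel are~\cite{rw}
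\begin{align*}
\mu_i(\z)&=m(\z)+\bm k(\z,X)^\top A^{-1}(Y_{:,i}-\bm m(X)),\\
\kappa(\z,\z')&=k(\z,\z')-\bm k(\z,X)^\top A^{-1}\bm k(\z',X).
\end{align*}
Both $\kappa$ and $k-\kappa$ are positive semidefinite, so both are at most $k_{\max}$ on the diagonal. By the Cauchy--Schwarz inequality, $\|\vmu(\z)\|\le b$ for all $\z$, where
\[
b=\sqrt n\Big(m_{\max}+\sqrt{k_{\max}}\max_i\|A^{-1/2}(Y_{:,i}-\bm m(X))\|\Big).
\]

\subsection{Gaussian Process Dynamical Models}
Fix $\x_0\in\R^n$, a memory length $\mm\in\N\cup\{\infty\}$ and a process noise level $\tau\ge0$. The regressor is $\vxi_t=[\x_t;\bm g_t(\x_t)]$ with deterministic measurable maps $\bm g_t$. This covers open-loop inputs, for which each $\bm g_t$ is constant, and state feedback.

The memory at time $t$ is indexed by $J_t=\{j\in\N:t-\mm\le j<t\}$. Let $R_t$ have the columns $\bm r_j=\x_{j+1}-\vmu(\vxi_j)$, $j\in J_t$, and put
\[
G_t=[\kappa(\vxi_i,\vxi_j)]_{i,j\in J_t}+\tau^2I,\quad
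\bm\kappa_t=[\kappa(\vxi_j,\vxi_t)]_{j\in J_t}.
\]
With independent copies $\veps_0,\veps_1,\ldots$ of $\veps$, the model is
\begin{equation}\label{eq:model}
\begin{split}
\x_{t+1}&=\vmu(\vxi_t)+R_tG_t^+\bm\kappa_t+s_t\veps_t,\\
s_t^2&=\kappa(\vxi_t,\vxi_t)+\tau^2-\bm\kappa_t^\top G_t^+\bm\kappa_t,
\end{split}
\end{equation}
where $s_t\geq0$ and an empty memory contributes zero. We write $\F_t$ for the $\sigma$-algebra generated by $\veps_0,\ldots,\veps_{t-1}$, and $s=(k_{\max}+\tau^2)^{1/2}$.

\begin{rem}
For $\tau=0$, \eqref{eq:model} is the approximated state space model (GP-ASSM) of \cite[Definition~1]{bh}. We have only conditioned in two stages, first on the training set and then on the memory. The pseudoinverse is prescribed in \cite[Remark~1]{bh}. For $\tau>0$, the same construction is applied to $\x_{t+1}=\bm f(\vxi_t)+\bm w_t$ with independent $\bm w_t\sim\mathcal N(\bm0,\tau^2I)$, the type of system considered in~\cite{frigola,hewing}.
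\end{rem}

\subsection{Need for a corrected theorem}
With its Gaussian integral written as an expectation, \cite[Theorem~1]{bh} asserts, for $\tau=0$ and all integers $p\ge1$, that
\begin{equation}\label{eq:claim}
\sup_{t\ge1}\ev\|\x_t\|^p\le n\ev\big|c_1+c_2^{-1/2}Z\big|^p,
\end{equation}
where
\begin{align*}
c_1&=m_{\max}+n_{\mathcal D}k_{\max}\max_i\|(K+\sigma_nI)^{-1}Y_{:,i}\|,\\
c_2&=k_{\max}-k_{\max}^2/(k_{\max}+\sigma_n^2).
\end{align*}
Unbounded inputs are expressly allowed, and \cite[Corollary~3]{bh} asserts the same bound in closed loop.

\begin{exam}\label{ex:const}
Take $n=1$, $m=0$, $k(\z,\z')=4e^{-\|\z-\z'\|^2/2}$, $\sigma_n^2=4$, and one training point $X$ with $Y=0$. Then $c_1=0$ and $c_2=2$, so the right side of~\eqref{eq:claim} equals $1/2$ for $p=2$. But
\[
\ev x_1^2=\kappa(\vxi_0,\vxi_0)=4-2e^{-\|\vxi_0-X\|^2}\ge2
\]
for every memory length, initial state and input. For $\vxi_0\ne X$, the bound also fails if $c_2$ is replaced by $1/c_2$.
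\end{exam}

The argument in~\cite{bh} replaces the joint density of the trajectory by a product of Gaussian densities, using bounds on its mean vector and on one eigenvalue of its covariance matrix. This step is invalid. Both objects depend on the integration variables, and these bounds leave the term $R_tG_t^+\bm\kappa_t$ in~\eqref{eq:model} uncontrolled. We next describe that term geometrically.

\section{Approximated Models as Projections}\label{sec:approx}
Choose a feature map $\phi$ into a Hilbert space $\Hs_0$ with $\ip{\phi(\z)}{\phi(\z')}=\kappa(\z,\z')$. Enlarge $\Hs_0$ to $\Hs$ by adjoining orthonormal vectors $e_0,e_1,\ldots$ orthogonal to $\Hs_0$, and set
\[
\psi_t=\phi(\vxi_t)+\tau e_t,\qquad W_t=\operatorname{span}\{\psi_j:j\in J_t\}.
\]
Let $P_t$ be the orthogonal projection onto $W_t$. Then $\|\psi_t\|\le s$, the matrix $G_t$ is the Gram matrix of $(\psi_j)_{j\in J_t}$, and $s_t=\|(I-P_t)\psi_t\|$. Put $q_t=(I-P_t)\psi_t/s_t$ if $s_t>0$, and $q_t=0$ otherwise.

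On $\Hs^n$, projections and inner products with elements of $\Hs$ act componentwise, so $\|\ip{\h}{v}\|\le\|\h\|\|v\|$.

\begin{prop}\label{prop:proj}
Define $\h_t\in W_t^n$ by $\h_0=0$ and
\begin{equation}\label{eq:rec}
\h_{t+1}=P_{t+1}(\h_t+\veps_tq_t).
\end{equation}
Then, for all $t\in\N$, we have $\ip{\h_t}{\psi_j}=\bm r_j$ for $j\in J_t$, and
\begin{equation}\label{eq:state}
\x_{t+1}=\vmu(\vxi_t)+\ip{\h_t+\veps_tq_t}{\psi_t}.
\end{equation}
\end{prop}
\begin{proof}
The interpolation property is void for $t=0$. Suppose that it holds at time $t$. The coefficients of $P_t\psi_t$ with respect to $(\psi_j)_{j\in J_t}$ can be taken as $G_t^+\bm\kappa_t$. Hence $\ip{\h_t}{\psi_t}=R_tG_t^+\bm\kappa_t$. Together with $\ip{q_t}{\psi_t}=s_t$, this gives~\eqref{eq:state}. Since $q_t\perp W_t$, it follows that $\ip{\h_t+\veps_tq_t}{\psi_j}=\bm r_j$ for all $j\in J_t\cup\{t\}$. This set contains $J_{t+1}$, and $P_{t+1}$ preserves inner products with elements of $W_{t+1}$.
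\end{proof}

Thus sampling adds an orthogonal increment, and forgetting applies a projection. A first bound is immediate.

\begin{cor}\label{cor:growth}
For all $\tau\ge0$, all $\mm$ and all $t\ge1$,
\begin{equation}\label{eq:growth}
|\x_t|_p\le b+s\gamma_p\sqrt t.
\end{equation}
If $\mm=0$, then $|\x_t|_p\le b+s\gamma_p$.
\end{cor}
\begin{proof}
By orthogonality and induction, $\|\h_t+\veps_tq_t\|^2\le\sum_{j\le t}\|\veps_j\|^2$. Apply Minkowski's inequality in $L^{p/2}$ and use~\eqref{eq:state}. If $\mm=0$, then $\h_t=0$ for all $t$.
\end{proof}

With full memory, evaluation in a direction fixed in advance is dominated by a single Gaussian vector.

\begin{prop}\label{prop:fixed}
Let $\mm=\infty$, let $v\in\Hs$ be deterministic, and let $\Psi\colon\R^n\to[0,\infty)$ be convex. Then $\ev\Psi(\ip{\h_t}{v})\le\ev\Psi(\|v\|\veps)$ for all $t$.
\end{prop}
\begin{proof}
Nothing is forgotten, so $\h_t=\sum_{j<t}\veps_jq_j$ and the nonzero $q_j$ are orthonormal. Bessel's inequality gives $V_t=\sum_{j<t}\ip{q_j}{v}^2\le\|v\|^2$. Since $\ip{q_j}{v}$ is $\F_j$-measurable,
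\[
\exp\big(\mathrm i\,\bm\theta^\top\ip{\h_t}{v}+\|\bm\theta\|^2V_t/2\big)
\]
is a bounded martingale with mean one for each $\bm\theta\in\R^n$. Therefore $\ip{\h_t}{v}+(\|v\|^2-V_t)^{1/2}\veps_t$ has the characteristic function of $\|v\|\veps$. Its conditional mean given $\F_t$ is $\ip{\h_t}{v}$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Boundedness of GPDMs}\label{sec:bound}
\subsection{GP State Space Models}
We first prove the corrected theorem. It needs no continuity of the kernel and no growth condition on the feedback.

\begin{thm}\label{thm:noise}
Consider~\eqref{eq:model} with bounded mean and kernel, and with $\tau>0$. For every $\mm\in\N\cup\{\infty\}$ and $p\ge2$, the moment $|\x_t|_p$ is bounded uniformly in $t\ge1$, in $\x_0$ and in the maps $\bm g_t$. Explicitly,
\[
|\x_t|_p\le
\begin{cases}
b+s\gamma_p,&\mm=0,\\
b+2\mm^2(1+\mm k_{\max}/\tau^2)s\gamma_p,&1\le\mm<\infty,\\
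2(b+2s\gamma_p+B),&\mm=\infty,
\end{cases}
\]
where $B^p=s^p(2s/\tau)^n\ev\|\veps\|^{p+n}$.
\end{thm}
\begin{proof}
Corollary~\ref{cor:growth} covers $\mm=0$.

\emph{Finite memory.} We show that $\mm$ successive projections contract. Put $\lambda=\tau^2/(\mm k_{\max}+\tau^2)$. Take $v_0=\sum_{j\in J_t}\alpha_j\psi_j\in W_t$, and set $v_i=P_{t+i}v_{i-1}$. Then $\|v_0\|^2\le(\mm k_{\max}+\tau^2)\sum_j\alpha_j^2$. For $j\in J_t$, the $e_j$-coordinate of $v_0$ is $\tau\alpha_j$, whereas that of $v_\mm\in W_{t+\mm}$ is zero. By the Cauchy--Schwarz inequality and Pythagoras' theorem,
\begin{align*}
\lambda\|v_0\|^2\le\|v_0-v_\mm\|^2&\le\mm\sum_{i=1}^{\mm}\|v_{i-1}-v_i\|^2\\
&=\mm\big(\|v_0\|^2-\|v_\mm\|^2\big).
\end{align*}
Thus $\|v_\mm\|\le(1-\lambda/(2\mm))\|v_0\|$ along every trajectory. Iterating~\eqref{eq:rec} $\mm$ times and taking $L^p$ norms gives
\[
|\h_{t+\mm}|_p\le\Big(1-\frac{\lambda}{2\mm}\Big)|\h_t|_p+\mm\gamma_p.
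\]
Since $|\h_t|_p\le\mm\gamma_p$ for $t<\mm$, induction yields $|\h_t|_p\le2\mm^2\gamma_p/\lambda$ for all $t$. Finally, $\x_{t+1}=\vmu(\vxi_t)+\ip{\h_{t+1}}{\psi_t}$ by Proposition~\ref{prop:proj}, which gives the bound.

\emph{Full memory.} Fix $t\ge1$, and define the $\F_{t-1}$-measurable random functions
\begin{align*}
H(\x)&=\ip{\h_{t-1}}{\phi([\x;\bm g_t(\x)])},\\
D(\x)&=\big(\|H(\x)\|-\|\x\|/2\big)_+.
\end{align*}
As $\h_t=\h_{t-1}+\veps_{t-1}q_{t-1}$ and $e_t\perp W_{t-1}$, \eqref{eq:state} gives
\[
\|\x_{t+1}\|\le\tfrac12\|\x_t\|+b+s\|\veps_{t-1}\|+s\|\veps_t\|+D(\x_t).
\]
Also $s_{t-1}\ge\tau$, because $e_{t-1}\perp W_{t-1}$. Hence the conditional density of $\x_t$ given $\F_{t-1}$ is at most $(2\pi\tau^2)^{-n/2}\le(2\tau)^{-n}$. Apply Proposition~\ref{prop:fixed} at each fixed $\x$ to obtain
\begin{align*}
\ev D(\x_t)^p&\le(2\tau)^{-n}\int_{\R^n}\ev D(\x)^p\,d\x\\
&\le(2\tau)^{-n}\ev\int_{\R^n}\big(s\|\veps\|-\|\x\|/2\big)_+^p\,d\x\le B^p.
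\end{align*}
In the last step, the integrand is at most $(s\|\veps\|)^p$ and vanishes outside a cube of side $4s\|\veps\|$. Therefore
\[
|\x_{t+1}|_p\le\tfrac12|\x_t|_p+b+2s\gamma_p+B.
\]
Induction from $|\x_1|_p\le b+s\gamma_p$ completes the proof.
\end{proof}

For full memory, regularity can take the place of noise.

\begin{thm}\label{thm:reg}
Consider~\eqref{eq:model} with bounded mean and kernel, $\tau=0$ and $\mm=\infty$. Suppose that there are $L>0$, $\alpha\in(0,1]$ and $r\ge1$ such that, for all $\z,\z',\x$ and $t$,
\begin{align}
k(\z,\z)+k(\z',\z')-2k(\z,\z')&\le L^2\|\z-\z'\|^{2\alpha},\label{eq:holder}\\
\|\bm g_t(\x)-\bm g_t(\bm0)\|&\le L(1+\|\x\|)^r.\label{eq:poly}
\end{align}
Then $\sup_{\x_0}\sup_{t\ge1}|\x_t|_p<\infty$ for every $p\ge2$.
\end{thm}
\begin{proof}
We use the moment form of Kolmogorov's criterion \cite[Chapter~I, Theorem~2.1 and its proof]{ry}. If a continuous random field $H$ on a unit cube in $\R^d$ satisfies $|H(\z)-H(\z')|_\rho\le M\|\z-\z'\|^\alpha$ with $\alpha\rho>d$, then its oscillation on the cube has $L^\rho$ norm at most $C(\alpha,\rho,d)M$.

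Fix $t\ge1$ and $\rho>\max\{d/\alpha,2rd,2p\}$. The constants $C_i$ below do not depend on $t$ or $\x_0$. Since $k-\kappa$ is positive semidefinite, \eqref{eq:holder} implies $\|\phi(\z)-\phi(\z')\|\le L\|\z-\z'\|^\alpha$. Thus $H(\z)=\ip{\h_t}{\phi(\z)}$ is continuous. By Proposition~\ref{prop:fixed}, it satisfies the criterion with $M=L\gamma_\rho$, and $|H(\z)|_\rho\le s\gamma_\rho$.

For $\bm a\in\mathbb Z^d$, let $S_{\bm a}$ be the maximum of $\|H\|$ on the cube $[\bm0;\bm g_t(\bm0)]+\bm a+[0,1]^d$. Then $\ev S_{\bm a}^\rho\le C_1$ for all $\bm a$. Consequently, $S=\sup_{\bm a}(1+\|\bm a\|)^{-1/(2r)}S_{\bm a}$ satisfies
\[
\ev S^\rho\le C_1\sum_{\bm a\in\mathbb Z^d}(1+\|\bm a\|)^{-\rho/(2r)}<\infty.
\]
By~\eqref{eq:poly}, a cube containing $\vxi_t$ has $1+\|\bm a\|\le C_2(1+\|\x_t\|)^r$. Hence
\[
\|H(\vxi_t)\|\le C_3S\sqrt{1+\|\x_t\|}\le\tfrac12\big(C_3^2S^2+1+\|\x_t\|\big).
\]
Now~\eqref{eq:state} gives $|\x_{t+1}|_p\le\frac12|\x_t|_p+C_4$, and $|\x_1|_p\le b+s\gamma_p$ starts the induction.
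\end{proof}

\begin{rem}
Every open-loop input satisfies~\eqref{eq:poly}, as does every time-invariant feedback of polynomial growth. A stationary kernel satisfies~\eqref{eq:holder} if its spectral measure has a finite moment of order $2\alpha$, since $1-\cos y\le2|y|^{2\alpha}$. This covers the squared exponential kernel with $\alpha=1$, and the Mat\'ern kernel of smoothness $\nu$ with $\alpha<\min\{\nu,1\}$; see \cite[Section~4.2]{rw} for their spectral densities.
\end{rem}

\subsection{GP Nonlinear Output Error Models}
In the output error models of~\cite{bh}, the regressor consists of several past outputs and inputs. Proposition~\ref{prop:proj}, Corollary~\ref{cor:growth} and the finite-memory part of Theorem~\ref{thm:noise} use only that the regressor is $\F_t$-measurable. They therefore hold unchanged for the outputs of these models. With one output and one input in the regressor, such a model coincides with~\eqref{eq:model}, so our counterexamples apply to this class as well.

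\section{Case study}\label{sec:case}
Two constructions show that no change of constants can repair~\eqref{eq:claim}. In both, $n=n_u=1$, $\tau=0$, the mean is zero, $x_0$ is arbitrary, and the input is $u_t=t$.

It suffices to prescribe smooth maps $\phi_t$ from $\R$ into the unit ball of a Hilbert space. Indeed, take a smooth $\omega\colon\R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\omega(0)=1$, and put
\begin{equation}\label{eq:kernel}
\phi([x;u])=\sum_{t\in\N}\omega(u-t)\phi_t(x).
\end{equation}
The kernel $k(\z,\z')=\ip{\phi(\z)}{\phi(\z')}$ is smooth and bounded by one. Use the single training point $X=[0;-1]$ with $Y=0$. As $\phi(X)=0$, we have $\mu=0$, $\kappa=k$ and $\psi_t=\phi_t(x_t)$. Proposition~\ref{prop:proj} gives two rules:
\begin{align}
\psi_t\perp W_t\quad&\Rightarrow\quad x_{t+1}=\|\psi_t\|\eps_t,\label{eq:fresh}\\
\psi_t=\sum_{j\in J_t}\alpha_j\psi_j\quad&\Rightarrow\quad x_{t+1}=\sum_{j\in J_t}\alpha_jx_{j+1}.\label{eq:known}
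\end{align}
We divide time into consecutive finite blocks $l=1,2,\ldots$, and let different blocks use orthogonal subspaces.

\subsection{Finite memory}
The first model draws new values until it obtains a large one that it can hold. Finite memory lets it forget failed attempts.

\begin{thm}\label{thm:finite}
There is a smooth kernel, bounded by one and satisfying~\eqref{eq:holder} with $\alpha=1$, such that in the above setting $\sup_{t\ge1}\ev|x_t|=\infty$ for every $1\le\mm<\infty$.
\end{thm}
\begin{proof}
Put $\pi_l=2^{-l}\Prob(Z\ge l+1)^2$ and $N_l=\lceil2/\pi_l\rceil$. Let block $l$ consist of $N_l+l+1$ times. Take orthonormal vectors $w_l$, one per block, and $v_t$, one per time. Fix a smooth $\chi\colon\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t$ in block $l$, set
\[
\phi_t(x)=\chi(x-l)w_l+\big(1-\chi(x-l)\big)v_t.
\]
The map~\eqref{eq:kernel} has bounded first derivatives, which gives~\eqref{eq:holder}.

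Fix $l\ge\mm$. For each of the first $N_l$ times $t$ of block $l$, let $E_t$ be the event
\begin{gather*}
x_t\le l,\qquad \eps_j\le l\ \text{ for }t\le j<t+\mm-1,\\
\eps_{t+\mm-1}\ge l+1,\qquad\eps_{t+\mm}\ge l+1.
\end{gather*}
By independence, $\Prob(E_t)\ge\pi_l\Prob(x_t\le l)$.

On $E_t$, rule~\eqref{eq:fresh} gives successively $\psi_j=v_j$ and $x_{j+1}=\eps_j$ for $t\le j<t+\mm$. Thus $x_{t+\mm}\ge l+1$ and $\psi_{t+\mm}=w_l$. This vector is orthogonal to the current memory $v_t,\ldots,v_{t+\mm-1}$, so $x_{t+\mm+1}=\eps_{t+\mm}\ge l+1$. By~\eqref{eq:known}, the state keeps this value for the rest of the block.

On $E_t$, therefore, $t+\mm-1$ is the last time of the block at which the state is at most $l$. The events $E_t$ are consequently disjoint, and $\pi_l\sum_t\Prob(x_t\le l)\le1$. One of the $N_l$ times has $\Prob(x_t\le l)\le1/2$, and hence $\ev|x_t|\ge l/2$. Let $l\to\infty$.
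\end{proof}

\begin{rem}
By Theorem~\ref{thm:reg}, the same model with full memory has moments bounded uniformly in $t\ge1$ and $x_0$. Truncating the memory can thus destroy boundedness. This also refutes the transfer statement \cite[Theorem~3]{bh} when its suprema are taken over $t\ge1$. If $t=0$ is included, its hypothesis never holds for $p\ge1$, because the supremum also runs over all initial states.
\end{rem}

\subsection{Full memory}
The second model records the signs of its samples in the order of magnitude of the state. It then adds up the samples with these signs.

\begin{thm}\label{thm:full}
There is a smooth kernel, bounded by one, such that in the above setting with $\mm=\infty$ we have $\ev|x_t|\ge\sqrt t/4$ for infinitely many $t$.
\end{thm}
\begin{proof}
Let block $l$ consist of the times $T,\ldots,T+N$, where $N=2^l$. Take new orthonormal vectors $v_0,\ldots,v_{N-1}$. For $M>1$, let $E$ be the event that $1/M\le|\eps_{T+j}|\le M$ for all $0\le j<N$. Since $\ev|Z|>1/2$, monotone convergence allows us to fix $M$ with
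\begin{equation}\label{eq:gain}
\ev\Big[1_E\,N^{-1/2}\sum_{j<N}|\eps_{T+j}|\Big]\ge\sqrt N/2.
\end{equation}

Assign distinct numbers $\delta_a\in\{(2M^2)^{-i}:i\in\N\}$ to the words $a$ over $\{-1,1\}$ of length less than $N$, including the empty word. For such a word followed by a sign $\eta$, put $I_{a\eta}=\eta\delta_a[1/M,M]$. These compact intervals are pairwise disjoint. Put also $I_\emptyset=\R$. For each word $a=(a_0,\ldots,a_{j-1})$ of length $j\le N$, prescribe on $I_a$
\[
\phi_{T+j}=
\begin{cases}
\delta_av_j,&j<N,\\
N^{-1/2}\sum_{i<N}a_iv_i,&j=N.
\end{cases}
\]
For each $j\ge1$, cutoff functions with disjoint supports extend this to a smooth map into the unit ball of $\operatorname{span}\{v_0,\ldots,v_{N-1}\}$.

On $E$, let $a^{(j)}$ be the word of signs of $\eps_T,\ldots,\eps_{T+j-1}$. If $j<N$ and $x_{T+i}\in I_{a^{(i)}}$ for all $i\le j$, then $\psi_{T+j}=\delta_{a^{(j)}}v_j$ is orthogonal to all earlier features. Rule~\eqref{eq:fresh} gives
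\[
x_{T+j+1}=\delta_{a^{(j)}}\eps_{T+j}\in I_{a^{(j+1)}}.
\]
By induction $x_{T+N}\in I_{a^{(N)}}$, and~\eqref{eq:known} yields
\[
x_{T+N+1}=N^{-1/2}\sum_{j<N}|\eps_{T+j}|\quad\text{on }E.
\]
The time $t=T+N+1$ equals $\sum_{i=1}^l(2^i+1)\le4N$. Hence~\eqref{eq:gain} gives $\ev|x_t|\ge\sqrt t/4$, once for each block.
\end{proof}

\subsection{Discussion}
Under the hypotheses of \cite[Theorem~1]{bh} alone, $\mm=0$ is the only memory length that guarantees bounded moments. Theorem~\ref{thm:full} shows that the order $\sqrt t$ in~\eqref{eq:growth} is optimal for a bound that covers all memory lengths. It also shows that smoothness cannot replace the uniform condition~\eqref{eq:holder} in Theorem~\ref{thm:reg}. By Theorem~\ref{thm:finite}, that condition does not suffice for finite memory.

The two unbounded models use nonstationary kernels. We do not decide whether noise-free models with $1\le\mm<\infty$ and a squared exponential or Mat\'ern kernel have bounded moments. For those models we prove only~\eqref{eq:growth}. In particular, our results do not conflict with the simulations reported in~\cite{bh}.

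\section*{Conclusion}
A bounded mean and a bounded kernel do not imply bounded moments for a noise-free GPDM with memory. Gaussian process noise of any positive variance restores the conclusion for all such models, in open and closed loop. With finite memory, the reason is that successive projections contract. With full memory, the reason is that a state with bounded conditional density cannot concentrate where the GP is exceptionally large.

\end{document}
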